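\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\eps}{\epsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Fractional Scale-Space Trees as Complete Invariants of one dimensional Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article we prove that the scale-space trees of the fractional derivatives of a signal determine the signal, although a tree records neither the position nor the scale of any contour. On the line, the Witkin trees of level curves determine, up to translation, every exponentially decaying signal which has no center of symmetry. For periodic signals off an explicit hypersurface, the zero crossing trees determine the signal up to translation, amplitude and Gaussian blur. For trigonometric polynomials off another such hypersurface it is enough to count nodal domains. Fractional orders are essential: the zero crossing trees of all integer derivatives are constant in a neighborhood of almost every trigonometric polynomial.
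\end{abstract}

\section{Introduction}
Witkin's method \cite{W} smooths a signal at all scales and summarizes the resulting contours by a tree. Luxemburg and Damelin \cite{LD1} pointed out that the trees of all integer derivatives still leave uncountably many signals unseparated. To refine the classification they used derivatives of the Gaussian of every real order $p$, nonzero levels $c$, and a topological tree. They exhibited two signals which are separated at $p=1.35$ but not at $p=0,1,2$, and in \cite{LD2} they studied how the trees bifurcate as $p$ varies. This leaves open how fine the refined classification is. We obtain the following answers.

\noindent (I) On the line the classification is complete. An exponentially decaying signal which is neither even nor odd about any point is determined up to translation by the Witkin trees of its level curves. Only the root of each tree is needed. For compactly supported signals whose Fourier transforms do not vanish at one specified frequency, a single level and one bit for each rational $p$ suffice. This is our main result, Theorem \ref{main}.

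\noindent (II) A periodic signal whose first three Fourier coefficients satisfy one inequality is determined by the roots of its zero crossing trees, up to translation, amplitude and blur (Theorem \ref{root}).

\noindent (III) For trigonometric polynomials, under a similar inequality, the topological trees of \cite{LD1} suffice. So does the number of positive nodal domains at rational orders (Theorem \ref{count}). Sampled closed contours are signals of this type.

\noindent (IV) Statements (II) and (III) fail for almost every trigonometric polynomial if only integer orders are used. They also fail if the inequalities are dropped (Theorem \ref{sharp}).

Let $\hat f(\omega)=\int f(x)e^{-i\omega x}dx$. For a real signal $f$, an order $p>0$ and a scale $t>0$ put
\begin{equation}\label{u}
u_p(x,t)=\frac1\pi\re\left[e^{i\theta}\int_0^\infty\omega^p\hat f(\omega)e^{i\omega x-t\omega^2}d\omega\right],\qquad\theta=\frac{\pi p}2 .
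\end{equation}
This is the convolution of $f$ with the $p$th derivative of a Gaussian, whose Fourier transform is $(i\omega)^pe^{-t\omega^2}$. The kernel belongs to the maximal family of \cite{LD1}, with bandwidth $\rho=(2t)^{-1/2}$, and $u_p$ solves the heat equation $u_t=u_{xx}$. With $t$ drawn upwards, the contours $u_p=c$ close above and never below. The Witkin tree $TW$ records how intervals are subdivided as a horizontal line descends past the tops of the contours. The topological tree $TT$ records how the contours are nested.

The known fingerprint theorems use the coordinates of the contours. Yuille and Poggio \cite{YP} recover almost every signal, in a polynomial model, from its zero crossing curves. Hummel and Moniot \cite{HM} also use gradient data along the curves, and Johansen, Skelboe, Grue and Andersen \cite{J} use the coordinates of their tops. Allen and Kon \cite{AK} proved Marr's conjecture on the line: the positions of the zero crossings of the smoothed second derivative determine an exponentially decaying signal up to a factor. For periodic signals this is false \cite{M}. The closest coordinate-free result we know is \cite{PM}, where a signal on a finite graph is recovered from persistence diagrams, that is, from critical values observed at known diffusion times. We observe neither positions nor times; in exchange we let the order of the kernel vary. We know of no earlier theorem which recovers a signal from its scale-space trees.

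Our proofs start from two familiar facts. High derivatives of a Gaussian resemble modulated Gaussians \cite{KD,B}, and a solution of the heat equation dominated by one harmonic has as many zeros as that harmonic \cite{S}. For large $p$ the top of the tree therefore has a universal shape. What we show is that the orders at which this shape changes encode the whole signal.

\section{Conditions on Signals and Trees}
A \emph{toppoint} of the level set $u_p=c$ is a point of it at which $u_x=0$. It is an \emph{apex} if $u_{xx}\ne0$. Near an apex $(x_0,t_0)$ the level set is a curve $t=t_0-\frac12(x-x_0)^2+\cdots$. It is \emph{singular} if $u_{xx}=0$, and then the gradient of $u$ vanishes. A singular point with $u_{xxx}\neq0$ is a \emph{crossing}. Since $u_{xt}=u_{xxx}$, a crossing is a nondegenerate saddle, and the level set near it consists of a curve $t=t_0-\frac16(x-x_0)^2+\cdots$ and a second curve transversal to the first. Thus a horizontal line gains exactly two points of the level set when it descends past an apex or a crossing.

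A signal on the line is \emph{admissible} if it is real, nonzero, and $e^{a|x|}f(x)\in L_1(\RR)$ for some $a>0$. Then $\hat f$ is real analytic and each of its derivatives is bounded. The function $u_p(\cdot,t)$ has integral zero and vanishes at infinity. Hence $M_f(t)=\max_xu_p(x,t)$ is positive and continuous, and it decreases strictly to $0$, because $u_p(\cdot,t+t')$ is a Gaussian average of $u_p(\cdot,t)$. For $c>0$ the level set is therefore nonempty exactly when $c<M_f(0+)$, and it then has highest points, which are toppoints. We use two invariants.

\noindent (*) $H_f(p,c)$ is the number of highest points of the level set, or $0$ if the set is empty. It counts the points touched by the first horizontal line in Witkin's construction. The usual three branches at the root correspond to $H_f=1$. When $H_f=2$ two contours tie for the highest place and the root bifurcates.

\noindent (*) Suppose that there is a unique highest toppoint and a unique second highest one. Then $\sigma_f(p,c)=1$ if the second lies to the right of the first, and $\sigma_f(p,c)=-1$ if it lies to the left. In all other cases $\sigma_f(p,c)=0$.

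A \emph{periodic signal} is a nonzero series $f=2\re\sum_{m\ge1}a_me^{imx}$ with bounded coefficients. This includes every nonzero real integrable function of mean zero on $\TT=\RR/2\pi\ZZ$; the mean is invisible to derivatives. The \emph{spectrum} is $\{m:a_m\neq0\}$. Formula \eqref{u} becomes
\begin{equation}\label{uper}
u_p(x,t)=2\re\Big[e^{i\theta}\sum_{m\ge1}a_mm^pe^{imx-m^2t}\Big],\qquad\theta=\frac{\pi p}2,
\end{equation}
and we use only its zero set in the cylinder $\TT\times(0,\infty)$. The contours which reach $t=\infty$ provide the initial subdivision for the trees. The coefficients of a second signal $g$ are always called $b_m$. We write $f\sim g$ if
\[
b_m=Ae^{imx_0+\kappa m^2}a_m\qquad(m\ge1)
\]
for some real $A\ne0$, $x_0$ and $\kappa$. Such a change of amplitude, translation and blur merely shifts the zero set in $x$ and $t$.

\noindent\textbf{Remark}: In the proofs we often treat $\theta$ as a variable independent of $p$, and set $\theta=\pi p/2$ at the end.

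\section{Review of Laplace's Method}
Put $\eps=1/p$ and
\[
Z_p=\int_0^\infty v^pe^{-pv^2/2}dv,\qquad E_\eps[\phi]=\frac1{Z_p}\int_0^\infty\phi(v)v^pe^{-pv^2/2}dv .
\]
In this section $\phi$ is a smooth function of $v>0$ and of parameters in a compact set, and $\phi(1)\neq0$. We assume that for some $C$ each derivative of $\phi$ is $O(e^{Cv^2})$. All estimates are uniform in the parameters.

\begin{lemma}\label{laplace}
The functions $E_\eps[\phi]$ and $Z(\eps)=Z_pe^{p/2}\eps^{-1/2}$ are smooth in $\eps$ and the parameters up to $\eps=0$, and $Z(0)>0$. Write $\phi=e^\Phi$ near $v=1$, $\Phi_j=\Phi^{(j)}(1)$ and $w=\Phi_1$. Then
\begin{align}\label{log}
\log E_\eps[\phi]={}&\Phi_0+\frac\eps4(w+w^2+\Phi_2)\\
&+\eps^2\left[\frac{w^3}{24}+\frac{2\Phi_2-1}{16}w^2+\frac{1+8\Phi_2+4\Phi_3}{32}w+C_0\right]+O(\eps^3),\notag
\end{align}
where $C_0$ is a polynomial in $\Phi_2,\Phi_3,\Phi_4$.
\end{lemma}

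\begin{proof}
Let $V:\RR\to(0,\infty)$ be the increasing diffeomorphism defined by $\frac12V(y)^2-\log V(y)-\frac12=y^2$. Since $V=O(1+|y|)$ and $V'=2yV/(V^2-1)$, all derivatives of $V$ grow at most polynomially. With $h=\sqrt\eps$,
\[
Z_pE_\eps[\phi]=e^{-p/2}h\int_{-\infty}^\infty e^{-z^2}\phi(V(hz))V'(hz)\,dz .
\]
The last integral is a smooth even function of $h$ near $0$. The operator $\frac1{2h}\partial_h$ preserves smooth even functions, so the integral is smooth in $\eps\geq0$.

Stirling's formula gives $E_\eps[v]=\sqrt{2\eps}\,\Gamma(\frac p2+1)/\Gamma(\frac{p+1}2)=1+\frac\eps4+\frac{\eps^2}{32}+O(\eps^3)$. Integration by parts gives $E_\eps[v^{j+2}]=(1+(j+1)\eps)E_\eps[v^j]$. Up to $O(\eps^3)$, the first four moments of $v-1$ are therefore $\frac\eps4+\frac{\eps^2}{32}$, $\frac\eps2-\frac{\eps^2}{16}$, $\frac{5\eps^2}8$ and $\frac{3\eps^2}4$. By Taylor's formula at $v=1$,
\[
E_\eps[\phi]=\phi+\frac\eps4(\phi'+\phi'')+\eps^2\left(\frac{\phi'-\phi''}{32}+\frac{5\phi'''}{48}+\frac{\phi''''}{32}\right)+O(\eps^{5/2}),
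\]
and smoothness improves the error to $O(\eps^3)$. Substituting $\phi=e^\Phi$ and taking logarithms gives \eqref{log}.
\end{proof}

\begin{lemma}\label{envelope}
Let $J(X)=E_\eps[\phi(v)e^{iXv}]$. For small $\eps$ we have $|J(X)|\le0.8|\phi(1)|$ if $|X|\ge\eps^{-1/2}$, while $J(X)\ne0$ and $\partial_X^2\log|J(X)|\le-\eps/4$ if $|X|\le\eps^{-1/2}$.
\end{lemma}

\begin{proof}
Put $v=1+z\sqrt\eps$. The density of $z$ tends to $\pi^{-1/2}e^{-z^2}$, and it is $O(e^{-z^2/2})$ because $\log v\le v-1$. By dominated convergence, $e^{-iy/\sqrt\eps}J(y/\sqrt\eps)=E_\eps[\phi e^{iyz}]$ tends to $\phi(1)e^{-y^2/4}$ uniformly on $\RR$, together with two derivatives in $y$. Both claims follow, since $e^{-1/4}<0.8$.
\end{proof}

\section{Completeness of the Trees on the Line}
\begin{theorem}\label{main}
Let $f$ and $g$ be admissible, and suppose that no translate of $f$ is even or odd.

\noindent (i) We have $H_f(p,c)=H_g(p,c)$ for all $c>0$ and all $p$ beyond some $p_0$ if and only if $g$ is a translate of $f$.

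\noindent (ii) Fix one level $c>0$, and assume that $\hat f(\sqrt e)\hat g(\sqrt e)\ne0$. Then $H_f(p,c)=2$ for an unbounded set of orders $p$. Suppose that either
\begin{itemize}
\item[(a)] $H_f(p,c)=H_g(p,c)=2$ for an unbounded set of $p$, or
\item[(b)] $\sigma_f(p,c)=\sigma_g(p,c)$ for all large rational $p$.
\end{itemize}
Then for some real $x_0$ and $\kappa$
\begin{equation}\label{equiv}
\hat g(\omega)=e^{ix_0\omega+\kappa\omega^2}\hat f(\omega).
\end{equation}
If in addition $f$ and $g$ have compact support, then $g$ is a translate of $f$.
\end{theorem}

The proof rests on a formula for the orders at which the root bifurcates.

\begin{lemma}\label{tie}
Let $f$ be admissible and let $\hat f=e^{\mu+i\alpha}$, with $\mu,\alpha$ real and smooth, on a compact interval $I\subset(0,\infty)$. There is a smooth function $\Theta_f(\Omega,\eps)=\Theta^0_f(\Omega)+\eps\Theta_f^1(\Omega)+O(\eps^2)$ on some set $I\times[0,\eps_0]$, with
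\begin{equation}\label{Theta}
\Theta_f^0=\pi-\alpha+\Omega\alpha',\qquad
\Theta_f^1=\frac{\Omega^2\alpha''+\Omega^3\alpha'''}4+\frac{\Omega^2\alpha''}2(\Omega\mu'-2\mu),
\end{equation}
which has the following property. Let $p\ge1/\eps_0$, $\Omega\in I$ and $c=\Omega^{p+1}Z_p/\pi$. Let $\eta_f\in(-\pi,\pi]$ be congruent to $\pi p/2-\Theta_f(\Omega,1/p)$ modulo $2\pi$. Then $H_f(p,c)=2$ if $\eta_f=0$, and $H_f(p,c)=1$ otherwise. Moreover $\sigma_f(p,c)=-\operatorname{sign}\eta_f$ if $|\eta_f|<3$.
\end{lemma}

\begin{proof}
We evaluate $\mu,\alpha$ and their derivatives at $\Omega$, and put $\psi=\alpha-\Omega\alpha'$ and $\alpha_j=\Omega^j\alpha^{(j)}$. In \eqref{u} substitute
\[
\omega=\Omega v,\qquad x=X/\Omega-\alpha',\qquad t=(p/2+s)/\Omega^2 .
\]
This gives
\[
U:=\frac{u_p}c=\re(e^{i\theta}J),\qquad J=E_\eps\big[\hat f(\Omega v)e^{i(X-\Omega\alpha')v-sv^2}\big].
\]
In the notation of Lemma \ref{laplace}, $\Phi_0=\mu-s+i(\psi+X)$ and $w=r+iX$, where $r=\Omega\mu'-2s$. For $j\ge2$ the number $\Phi_j$ is independent of $X$ and has imaginary part $\alpha_j$. Write $J=e^{P+iQ}$, so that $U=e^P\cos(Q+\theta)$. For bounded $X$ and $|s-\mu|\le1$, formula \eqref{log} gives
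\begin{align}
P&=\mu-s+\eps K_1-\Big(\frac\eps4+\eps^2K_2\Big)X^2-\eps^2\beta X+O(\eps^3),\label{P}\\
Q&=\psi+\frac{\eps\alpha_2}4+(1+\eps K_3)X+O(\eps^2),\label{Q}
\end{align}
where $\beta=(2r\alpha_2+2\alpha_2+\alpha_3)/8$ and the $K_j$ are smooth and independent of $X$. These are Taylor expansions of smooth functions, so they may be differentiated in $X$.

\emph{Toppoints with bounded $X$.} Put $\vartheta=\theta+\psi$. At $\eps=0$ we have $U=e^{\mu-s}\cos(X+\vartheta)$. The solutions of $U=1$, $U_X=0$ are then $s=\mu$, $X\in-\vartheta+2\pi\ZZ$, and the Jacobian in $(X,s)$ does not vanish there. By the implicit function theorem, for bounded $\vartheta$ the solution $(-\vartheta,\mu)$ continues to a solution $(X(\vartheta),S(\vartheta))$ which is smooth in $(\vartheta,\Omega,\eps)$. For small $\eps$, every toppoint with $|s-\mu|\le1$ and $X$ in a given bounded interval is of the form $(X(\vartheta+2\pi j),S(\vartheta+2\pi j))$. At such a point $\tan(Q+\theta)=P_X/Q_X=O(\eps)$, so $P=O(\eps^2)$, and \eqref{P} gives
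\begin{equation}\label{S}
S(\vartheta)=\mu+\eps\big(K(\Omega)-\vartheta^2/4\big)+O(\eps^2).
\end{equation}

\emph{There are no other high toppoints.} Fix $C$ so that $S(\vartheta)>\mu-C\eps$ for $|\vartheta|\le2\pi$. Consider any point with $U=1$ and $s\ge\mu-C\eps$. At $s=\mu+1$ we have $\sup_X|J|\le e^{-1}+o(1)$, and $M_f$ is decreasing, so $s<\mu+1$. Since $|J|\geq1$ at our point, Lemma \ref{envelope} shows that $|X|\le\eps^{-1/2}$. The same lemma, with \eqref{P} at $X=0$, then gives
\[
0\le P\le\mu-s+O(\eps)-\eps X^2/8\le O(\eps)-\eps X^2/8 .
\]
So $X$ is bounded.

Choose the representative $\vartheta\in[0,2\pi]$. By \eqref{S}, only the toppoints belonging to $\vartheta$ and $\vartheta-2\pi$ can be highest. If $\vartheta$ stays away from $0$ and $2\pi$, they are the two highest. The one belonging to $\vartheta-2\pi$ lies on the right. The function $(S(\vartheta-2\pi)-S(\vartheta))/\eps$ is smooth and equals $\pi(\vartheta-\pi)$ at $\eps=0$. For small $\eps$ it is therefore increasing, with a single zero $\vartheta_0(\Omega,\eps)=\pi+O(\eps)$, which is smooth. All assertions about $H_f$ and $\sigma_f$ follow with $\Theta_f=\vartheta_0-\psi$.

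\emph{Calculation of $\vartheta_0$.} Let $\vartheta=\vartheta_0$, and fix $s=\mu+O(\eps)$ at the common height of the two toppoints. Let $X_\pm=\pm\pi+O(\eps)$ be the points at which $\cos(Q+\theta)=1$. By \eqref{Q},
\begin{equation}\label{sum}
X_++X_-=-2\big(\vartheta_0-\pi+\eps\alpha_2/4\big)+O(\eps^2).
\end{equation}
At $X_\pm+\xi$ we have $\log U=P(X_\pm)+P_X(X_\pm)\xi-\frac12\xi^2+O(\eps\xi^2+\xi^4)$, where $P_X(X_\pm)=-\eps X_\pm/2+O(\eps^2)$. The local maximum of $\log U$ near $X_\pm$ is thus
\[
P(X_\pm)+\eps^2X_\pm^2/8+O(\eps^3).
\]
Both maxima are zero. Subtracting them, using \eqref{P} and dividing by $X_+-X_-$, we get $X_++X_-=-4\eps\beta+O(\eps^2)$. Comparison with \eqref{sum} gives
\[
\vartheta_0=\pi+\eps\Big(2\beta-\frac{\alpha_2}4\Big)+O(\eps^2)=\pi+\frac\eps4(\alpha_2+\alpha_3+2r\alpha_2)+O(\eps^2).
\]
Since $r=\Omega\mu'-2\mu+O(\eps)$, this is \eqref{Theta}.
\end{proof}

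\begin{proof}[Proof of Theorem \ref{main}]
Let $I\subset(0,\infty)$ be a compact interval of positive length on which $\hat f\hat g\ne0$. We first show that \eqref{equiv} follows from
\begin{equation}\label{same}
\Theta_f^0\equiv\Theta_g^0\pmod{2\pi}\quad\text{and}\quad\Theta_f^1=\Theta_g^1\qquad\text{on }I .
\end{equation}
If $\alpha_f=a+b\omega$ on $I$, then $\hat f(\omega)=e^{2i(a+b\omega)}\hat f(-\omega)$ on $I$, and hence on $\RR$. Applying this twice gives $e^{2ia}=\pm1$, so a translate of $f$ is even or odd. This is excluded, so the analytic function $\alpha_f''$ has isolated zeros. Adding a multiple of $2\pi$ to $\alpha_g$, we may assume $\Theta^0_f=\Theta^0_g$. By \eqref{Theta}, $\alpha_g-\alpha_f$ solves $\Omega y'=y$, so it equals $x_0\Omega$. Then $\mu_g-\mu_f$ solves $\Omega y'=2y$, so it equals $\kappa\Omega^2$. This proves \eqref{equiv} on $I$, and by analyticity everywhere.

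\noindent (i) Translation does not change $H_f$. Conversely, fix $\Omega\in I$. By the intermediate value theorem there are $p_n\to\infty$ with $\eta_f=0$. At the levels $c_n=\Omega^{p_n+1}Z_{p_n}/\pi$ we have $H_g=H_f=2$, so $\Theta_f(\Omega,1/p_n)\equiv\Theta_g(\Omega,1/p_n)$ modulo $2\pi$. This gives \eqref{same}, and hence \eqref{equiv}. If $\kappa<0$, then $M_g(0+)=M_f(|\kappa|)<M_f(0+)$. For $c$ between these numbers we would have $H_g=0\neq H_f$. The case $\kappa>0$ is symmetric, so $\kappa=0$.

\noindent (ii) Take $I$ with $\sqrt e$ in its interior, and define $\Omega_p$ by $c=\Omega_p^{p+1}Z_p/\pi$. With $\zeta=\eps\log(1/\eps)$,
\begin{equation}\label{Omega}
\log\Omega_p=\frac1{1+\eps}\left(\frac12+\frac\zeta2+\eps\log\frac{\pi c}{Z(\eps)}\right).
\end{equation}
Thus $\Omega_p\to\sqrt e$, and the derivatives in $p$ of $\Theta_f(\Omega_p,1/p)$ and $\Theta_g(\Omega_p,1/p)$ tend to zero. So the angles $\eta_f$ and $\eta_g$ turn with speed tending to $\pi/2$. In particular $\eta_f$ vanishes along a sequence $p_n\to\infty$, and there $H_f=2$.

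Let us show that (b) implies (a). At $p_n$ the bit $\sigma_f$ changes sign. If $0<|\eta_g(p_n)|<3$, then $\sigma_g$ is constant near $p_n$, contrary to (b). If $|\eta_g(p_n)|\ge3$ and $n$ is large, then near $p_n+1$ we have $\eta_f\in(1,2)$ and $\eta_g\in(-2,-1)$, again contrary to (b). So $\eta_g(p_n)=0$ for large $n$.

Now assume (a). If $\zeta$ and $\eps$ are regarded as independent, \eqref{Omega} defines a smooth change of variables $(\zeta,\eps)\mapsto(\Omega,\eps)$ near $(0,0)$. After adding a multiple of $2\pi$ to $\alpha_g$, the smooth function $\Theta_f-\Theta_g$ vanishes at points $(\zeta,\eps)=(\eps_nL_n,\eps_n)$, where $\eps_n\to0$ and $L_n=\log(1/\eps_n)$. Suppose that its Taylor series at $(0,0)$ has a lowest nonzero homogeneous part $R$, of degree $d$. Then
\[
\eps_n^dR(L_n,1)=O\big((\eps_nL_n)^{d+1}\big).
\]
So the nonzero polynomial $R(L,1)$ tends to $0$ along $L_n\to\infty$, which is impossible. Hence $\Theta_f$ and $\Theta_g$ have the same Taylor series in $(\Omega,\eps)$ at $(\sqrt e,0)$. The functions \eqref{Theta} are analytic, so \eqref{same} and \eqref{equiv} follow. Finally, if $\kappa\neq0$, then one signal is a Gaussian blur of a translate of the other. It is then real analytic and cannot have compact support.
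\end{proof}

\noindent\textbf{Remark}: The frequency $\sqrt e$ only reflects the unit of length. For given $f$ and $g$, the condition on it holds for all units outside a discrete set.

\noindent\textbf{Remark}: Let $h(x)=e^{-x}$ for $x>0$ and $h(x)=0$ otherwise. The phase of $\hat h$ is not linear, so $f$ and $f*h$ cannot both have a center of symmetry. Hence \emph{every} admissible signal is determined up to translation by the trees of $f$ and $f*h$ together.

\section{Properties of Periodic Zero Crossings}
For positive integers $k<l$ define
\[
\tau_{kl}=\tau_{lk}=\frac{\log(l/k)}{l^2-k^2},\qquad\gamma(m)=\gamma_{kl}(m)=\tau_{kl}(m^2-k^2)-\log\frac mk .
\]
By concavity of the logarithm, $\tau_{kl}$ decreases strictly in each index. The function $\gamma$ is strictly convex and vanishes at $k$ and $l$, so it is positive outside $[k,l]$ and increases with the distance from this interval on either side.

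\begin{lemma}\label{plateau}
Let $j<k<l$ be consecutive elements of the spectrum. If $T$ is large enough, then $u_p(\cdot,t)$ has exactly $2k$ zeros, all simple, whenever $p\tau_{kl}+T\le t\le p\tau_{jk}-T$. If $k$ is the least element of the spectrum, the upper bound is omitted. If it is the greatest, the lower bound is replaced by $0$.
\end{lemma}

\begin{proof}
In \eqref{uper} the ratio of the $m$th amplitude to the $k$th is
\[
|a_m/a_k|\,e^{(m^2-k^2)(p\tau_{km}-t)}\le|a_m/a_k|\,e^{-|m^2-k^2|T}.
\]
So a multiple of $u_p(\cdot,t)$ is $C^1$ close to a translate of $\cos kx$.
\end{proof}

Now let $k<l$ be consecutive in the spectrum, fix a large $T$, and consider the \emph{band} $t=p\tau_{kl}+s$, $|s|\le T$. There $u_p$ is a positive constant multiple of
\begin{equation}\label{W}
W(x,s,\theta)=\sum_me^{-p\gamma(m)}e^{-m^2s}\re\big(a_me^{i(mx+\theta)}\big).
\end{equation}
As $p\to\infty$, this converges with all derivatives to
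\[
W^0=\rho_k\cos\chi_k+\rho_l\cos\chi_l,\qquad\rho_j=|a_j|e^{-j^2s},\quad\chi_j=jx+\arg a_j+\theta ,
\]
and $\partial_pW$ converges to $0$ with all derivatives. The system $W^0=W^0_x=W^0_{xx}=0$ is equivalent to
\begin{equation}\label{star}
\cos\chi_k=0,\qquad\chi_l\equiv\chi_k+\pi\pmod{2\pi},\qquad k\rho_k=l\rho_l .
\end{equation}
It has exactly $l-k$ solutions $(x_*,s_*,\theta_*)$, where $\theta_*$ is taken modulo $\pi$.

\begin{lemma}\label{band}
For large $p$ the band contains exactly $l-k$ toppoints, each an apex or a crossing. Each solution of \eqref{star} gives a smooth function $\theta(p)$, called a \emph{branch}, with $\theta(p)\to\theta_*$ and $\theta'(p)\to0$. The crossings of $u_p$ in the band correspond one to one to the branches for which
\begin{equation}\label{hit}
\pi p/2\equiv\theta(p)\pmod\pi .
\end{equation}
For each branch the large solutions of \eqref{hit} form a sequence $p_n\to\infty$, and the critical value of the corresponding saddle changes sign as $p$ passes $p_n$.
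\end{lemma}

\begin{proof}
At a solution of \eqref{star}, the numbers $W^0_\theta=(\rho_l-\rho_k)\sin\chi_k$ and $W^0_{xxx}=(k^3\rho_k-l^3\rho_l)\sin\chi_k$ are nonzero. Since $W^0_s=W^0_{xx}$, the Jacobian of $(W^0,W^0_x,W^0_{xx})$ in $(x,s,\theta)$ is $-W^0_\theta(W^0_{xxx})^2\ne0$. By the implicit function theorem the solution continues to a solution $(x(p),s(p),\theta(p))$ of $W=W_x=W_{xx}=0$, at which $W_{xxx}\neq0$, and $\theta'(p)\to0$. By compactness there are no other solutions for large $p$. The number of zeros rises from $2k$ to $2l$ across the band, by two at each toppoint, so there are $l-k$ toppoints. Finally, $\pi p/2-\theta(p)$ eventually increases strictly to infinity, and the derivative of the critical value at $p_n$ is $\frac\pi2W_\theta+\partial_pW\ne0$.
\end{proof}

Translation, blur and multiplication by a nonzero constant do not change the branches modulo $\pi$.

To compare two signals, suppose that $k,l$ are consecutive in both spectra and that $a_k=b_k$, $a_l=b_l$. Apply Lemma \ref{band} to the signals $(1-\lambda)f+\lambda g$, uniformly for $0\le\lambda\le1$. Let $(x_\lambda,s_\lambda,\theta_\lambda)$ continue a fixed solution of \eqref{star}. We differentiate $W=0$ in $\lambda$, use $W_x=W_s=0$, and integrate. The result is
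\begin{equation}\label{var}
\theta^g(p)-\theta^f(p)=-\sum_me^{-p\gamma(m)}\int_0^1\frac{e^{-m^2s_\lambda}}{W_\theta}\re\big((b_m-a_m)e^{i(mx_\lambda+\theta_\lambda)}\big)\,d\lambda .
\end{equation}
Since $\gamma(m)$ grows like $m^2$, any part of the series \eqref{W} or \eqref{var} is $O(e^{-p\gamma_0})$, where $\gamma_0$ is the least exponent occurring in that part.

We call $m$ \emph{aligned} with a branch if $\re(a_me^{i(mx_*+\theta_*)})=0$. By \eqref{star}, $k$ and $l$ are aligned. Also by \eqref{star}, if $a_{j-1}a_ja_{j+1}\neq0$, then $j+1$ is aligned with the branch of $(j-1,j)$, and $j-1$ with the branch of $(j,j+1)$, exactly when
\begin{equation}\label{aligned}
\im\big(a_{j-1}a_{j+1}\bar a_j^{\,2}\big)=0 .
\end{equation}

\begin{lemma}\label{rate}
If every $m$ is aligned with a branch, then $\theta(p)=\theta_*$ for large $p$. Otherwise let $\gamma_*$ be the minimum of $\gamma(m)$ over the indices which are not aligned. Then $\theta(p)-\theta_*=(C+o(1))e^{-p\gamma_*}$, and $C\ne0$ if the minimum is attained only once.
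\end{lemma}

\begin{proof}
In the first case $W(\cdot,s,\theta_*)$ is odd about $x_*$, so $W=W_{xx}=0$ at $x_*$ for every $s$. Since $W^0_{xs}\ne0$, the equation $W_x(x_*,s,\theta_*)=0$ has a solution near $s_*$. By uniqueness, $\theta(p)=\theta_*$. In the second case apply \eqref{var} to the signal and to the sum of its aligned harmonics.
\end{proof}

To first order a branch sees only one real component of each coefficient. The next lemma recovers the other component from the second order terms.

\begin{lemma}\label{rigid}
Let either $(k,l,n)=(1,2,3)$, or $(k,l,n)=(N-1,N,N-2)$ with $f$ and $g$ of degree at most $N$. Suppose that $a_ka_lb_kb_l\neq0$ and that $n$ is not aligned with the branch $\theta^f$ of $(k,l)$. If $\theta^f(p)\equiv\theta^g(p)\pmod\pi$ for an unbounded set of $p$, then $f\sim g$.
\end{lemma}

\begin{proof}
The two branches have the same limit $\theta_*$ modulo $\pi$. Translate $g$ so that they have the same $x_*$. By \eqref{star}, after replacing $g$ by $-g$ if necessary, the ratios $b_k/a_k$ and $b_l/a_l$ are positive. After blurring one of the signals and rescaling, both ratios are $1$. Thus \eqref{var} applies, and its left side vanishes for an unbounded set of $p$. We claim that now $f=g$.

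All other harmonics lie on the same side of $\{k,l\}$ as $n$. Suppose that $m$ is the one nearest to $\{k,l\}$ with $d=b_m-a_m\ne0$, and put $\delta=e^{-p\gamma(n)}$. By strict convexity, every index $m'$ beyond $m$ has $\gamma(m')>\gamma(m)+\gamma(n)$. So along our set of $p$ formula \eqref{var} gives
\begin{equation}\label{small}
\int_0^1\frac{e^{-m^2s_\lambda}}{W_\theta}\re\big(de^{i(mx_\lambda+\theta_\lambda)}\big)\,d\lambda=o(\delta).
\end{equation}
In the limit, $\re(de^{i(mx_*+\theta_*)})=0$. Consequently, whether or not $m=n$, the $n$th term of \eqref{W} at $(x_*,s_*,\theta_*)$ equals $C\delta$, with $C\ne0$ independent of $\lambda$.

Since $W-W^0$ is $O(\delta)$ with all derivatives, $(x_\lambda,s_\lambda,\theta_\lambda)$ lies within $O(\delta)$ of $(x_*,s_*,\theta_*)$. Put $\varphi_j=j(x_\lambda-x_*)+\theta_\lambda-\theta_*$, which is an affine function of $j$. Let $B\neq0$ be the value of $k\rho_k\sin\chi_k=-l\rho_l\sin\chi_l$ at the solution of \eqref{star}. The equations $W=0$ and $W_{xx}=0$ become
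\[
B\Big(\frac{\varphi_k}k-\frac{\varphi_l}l\Big)=C\delta+o(\delta),\qquad B(k\varphi_k-l\varphi_l)=n^2C\delta+o(\delta).
\]
With $C'=C/(B(k^2-l^2))\neq0$ we obtain, uniformly in $\lambda$,
\[
\varphi_k=k(n^2-l^2)C'\delta+o(\delta),\qquad\varphi_l=l(n^2-k^2)C'\delta+o(\delta).
\]
In the first case the two integer factors are $5$ and $16$. In the second they are $-4(N-1)^2$ and $-N(2N-3)$, and $4(N-1)^2>N(2N-3)>0$. In both cases they have the same sign and their modulus increases in the direction of $m$. Hence $\varphi_m=(C''+o(1))\delta$ with $C''\ne0$ independent of $\lambda$. But $\re(de^{i(mx_\lambda+\theta_\lambda)})=\pm|d|\sin\varphi_m$ with a fixed sign, and the other factor in \eqref{small} has a nonzero limit. This contradicts \eqref{small}.
\end{proof}

\section{Classification of Periodic Signals}
By Lemma \ref{plateau}, a periodic signal has a nonzero first coefficient exactly when precisely two of its zero contours reach $t=\infty$. Thus the hypotheses on $g$ in the next theorem concern only the root of its Witkin tree.

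\begin{theorem}\label{root}
Let $f$ be a periodic signal with $\im(a_1a_3\bar a_2^{\,2})\ne0$. For large $p$ its zero set has a unique highest toppoint, which is a crossing for a sequence of orders $p_n\to\infty$ and an apex otherwise. Let $g$ be any periodic signal with exactly two contours reaching $t=\infty$. If, for infinitely many $n$, the zero set of $g$ at order $p_n$ has a highest toppoint which is singular, then $g\sim f$.
\end{theorem}

\begin{proof}
The first assertion follows from Lemmas \ref{plateau} and \ref{band}. The spectrum of $g$ contains $1$. It contains a next element $l$, since otherwise $g$ would have no toppoints. For large $p$ the highest toppoints of $g$ lie in the band of $(1,l)$. So one branch $\theta^g$ of this band satisfies $\theta^g(p_n)\equiv\theta^f(p_n)\pmod\pi$ for infinitely many $n$. By Lemma \ref{rigid} it suffices to prove that $l=2$.

By \eqref{aligned} and Lemma \ref{rate}, $\theta^f$ converges at the exact rate $e^{-p\gamma_{12}(3)}$. The function $\gamma_{1l}$ is strictly increasing beyond $l$, so the same lemma gives an integer $m>l$ with $\gamma_{1l}(m)=\gamma_{12}(3)$. With $q=(m^2-1)/(l^2-1)>(m/l)^2$ this reads
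\begin{equation}\label{dio}
l^{q-1}=\frac{2^{8/3}}3\cdot\frac ml<2.2\sqrt q .
\end{equation}
Compare the rational exponents of each prime on the two sides of the equality. In $l^{q-1}$ the exponent of $2$ lies in $\frac23+\ZZ$, so $l$ is even and this exponent is at least $\frac23$. The exponent of an odd prime dividing $l$ is a positive integer.

Suppose that $l\ge4$. Then \eqref{dio} forces $q<2$, and so $l^{q-1}<3.2<3\cdot2^{2/3}$. Hence $l$ is a power of $2$, and \eqref{dio} shows that $m/l=3\cdot2^j$ with $j\in\ZZ$. As $m>l$, we get $m/l\ge3/2$ and $q>9/4$. This is a contradiction, so $l=2$.
\end{proof}

\noindent\textbf{Remark}: If $b_1b_2\ne0$ is known, then one bit for each large rational $p$ suffices here too, namely the sign of $u_{xx}$ at the highest apex. Indeed, this sign is constant between the curves $\theta=\theta(p)+j\pi$ and is reversed by $\theta\mapsto\theta+\pi$, so it changes exactly at the orders $p_n$.

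We turn to the topological trees. Let $\mathcal P_N$ be the $2N$ dimensional space of real trigonometric polynomials of mean zero and degree at most $N$. Let $\nu_f(p)$ be the number of components of $\{u_p>0\}$. When the zero set is nonsingular, this is the number of positive regions in the tree $TT$ colored by sign. The degree is also visible in the tree, since for large $p$ it is half the number of contour endpoints on $t=0$.

\begin{theorem}\label{count}
Let $N\geq3$ and $f,g\in\mathcal P_N$, and let $\im(a_{N-2}a_N\bar a_{N-1}^{\,2})\ne0$. Suppose that either
\begin{itemize}
\item[(i)] the zero sets of $f$ and $g$ are homeomorphic for all large $p$, or
\item[(ii)] $\nu_f(p)=\nu_g(p)$ for all large rational $p$.
\end{itemize}
Then $g\sim f$.
\end{theorem}

\begin{proof}
The data do not say in which band a crossing occurs. We recognize the band of $(N-1,N)$ by its slow convergence. For $j\geq2$ put
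\begin{align*}
L_j&=\gamma_{j,j+1}(j-1)=(2j-1)(\tau_{j-1,j}-\tau_{j,j+1}),\\
R_j&=\gamma_{j-1,j}(j+1)=(2j+1)(\tau_{j-1,j}-\tau_{j,j+1}).
\end{align*}
Then $L_j<R_j$. The function $\gamma_{j,j+1}$ has negative third derivative, and its third difference on $j-1,\dots,j+2$ is $R_{j+1}-L_j$. Therefore $L_{j+1}<R_{j+1}<L_j$. By the monotonicity of $\tau$ and $\gamma$, we have $\gamma_{kl}(m)\ge R_l$ for $m>l$ and $\gamma_{kl}(m)\ge L_k$ for $m<k$. It follows that, for indices at most $N$ and $m\notin[k,l]$,
\begin{equation}\label{slow}
\gamma_{kl}(m)>L_{N-1}\qquad\text{if }(k,l)\ne(N-1,N).
\end{equation}

Let $\theta^f$ be the branch of $(N-1,N)$, and let $p_n$ be the corresponding solutions of \eqref{hit}. By \eqref{aligned} and Lemma \ref{rate}, $\theta^f$ converges at the exact rate $e^{-pL_{N-1}}$. By \eqref{slow}, a branch of $f$ or $g$ belonging to any other pair converges faster. So it is not congruent to $\theta^f(p)$ for any large $p$. For large $p$ all toppoints lie in the finitely many bands, by Lemma \ref{plateau}. We draw two conclusions for large $n$. First, $f$ has exactly one singular point at order $p_n$. Second, if $g$ has a singular point at order $p_n$, then $b_{N-1}b_N\ne0$ and the point lies in the band of $(N-1,N)$. By Lemma \ref{rigid}, it remains to show that $g$ has a singular point at every large $p_n$.

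Under (i) this is clear, since a zero set without singular points is a one dimensional manifold. Assume (ii), and work with $p$ near $p_n$ on a cylinder $\TT\times[0,t_1]$ which contains all toppoints in its interior. The zeros on the two boundary circles are simple, and truncation at $t_1$ does not change $\nu$. When the zero set is nonsingular, $t$ has no interior local minimum on a contour. So no contour is closed, and those starting on the upper circle end on the lower one. The contours therefore cut the cylinder into discs, and $\nu$ is the Euler characteristic of $\{u_p\ge0\}$. As $p$ passes $p_n$, exactly one nondegenerate saddle of $f$ passes through the level $0$, so $\nu_f$ changes by one. If $g$ had no singular point at order $p_n$, then $\nu_g$ would be constant near $p_n$, contrary to (ii).
\end{proof}

Our last result shows that the fractional orders, and some restriction on the coefficients, are necessary.

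\begin{theorem}\label{sharp}
Let $N\ge3$.
\begin{itemize}
\item[(i)] Almost every $f\in\mathcal P_N$ has a neighborhood in which all signals have the same zero crossing trees $TW$ and $TT$ as $f$, simultaneously for all integers $p\ge0$.
\item[(ii)] The space of cosine polynomials in $\mathcal P_N$ contains a nonempty open set in which all signals have the same zero crossing trees for all real $p\ge0$.
\end{itemize}
Each of these sets contains a continuum of pairwise inequivalent signals.
\end{theorem}

\begin{proof}
Fix $p$ and move a signal along a path on which $a_1\neq0$. Suppose that the zeros on $t=0$ stay simple, that the toppoints keep distinct heights, and that each stays an apex or stays a crossing. Then the zero set moves by an isotopy which preserves the order of these heights, and neither tree changes.

Let $a_1\cdots a_N\neq0$. Lemmas \ref{plateau} and \ref{band} hold uniformly on a small ball around $f$. So there is $p_1$ such that, for $p\ge p_1$ and all signals in the ball, the zeros on $t=0$ are simple, the bands are disjoint, and each band contains exactly one toppoint.

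\noindent (i) By \eqref{star}, for almost every $f$ none of the limits $\theta_*$ lies in $\frac\pi2\ZZ$. After shrinking the ball and increasing $p_1$, equation \eqref{hit} has no integer solution $p\ge p_1$. For these integers all toppoints are apexes throughout the ball.

For a fixed integer $p$ consider three degeneracies: a multiple zero on $t=0$, a singular zero, and two toppoints at the same height. They impose $2$, $3$ and $4$ linear conditions on $f$, which depend on $1$, $2$ and $3$ parameters respectively. In each case the conditions are independent. To see this, note that $f\mapsto u_p(\cdot,t)$ is an automorphism of $\mathcal P_N$, and take a combination of the conditions at the points $x_1,x_2$ which annihilates $\mathcal P_N$ (with $x_2=x_1$ in the first two cases). It also annihilates $(1-\cos(x-x_1))(1-\cos(x-x_2))$, which has nonzero mean. So it annihilates all trigonometric polynomials of degree at most $2$, and it is trivial by Hermite interpolation.

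Thus each degeneracy occurs only on the smooth image of a manifold of dimension $2N-1$. Almost every $f$ avoids all of them for all integers $p$. For the finitely many integers $p<p_1$ they are then avoided on a smaller ball, which proves (i).

\noindent (ii) Take a small ball of cosine polynomials with positive coefficients. For every band, \eqref{star} gives $x_*=\pi$ and $\theta_*=\pi/2$, and every index is aligned. By Lemma \ref{rate}, for $p\ge p_1$ all toppoints are crossings if $p$ is an odd integer, and all are apexes otherwise. So the trees of order $p\ge p_1$ are constant on the ball. We may take $p_1$ divisible by $4$. The derivatives of order $p_1$ of the signals in the ball form the required open set.

Finally, a class of $\sim$ has dimension at most $3<2N$ in $\mathcal P_N$, and at most $2<N$ among cosine polynomials.
\end{proof}

\section{Conclusion}
The refinement of scale-space classification proposed in \cite{LD1} loses essentially nothing about a signal.

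\noindent (a) On the line, the orders at which the two highest level contours exchange places give the phase of the Fourier transform at leading order and its modulus at the next order (Lemma \ref{tie} and Theorem \ref{main}).

\noindent (b) For a generic periodic signal, the orders at which a single zero contour is crossed by its neighbor give all Fourier coefficients, up to translation, amplitude and blur (Theorem \ref{root}). For generic trigonometric polynomials such orders can be found by counting regions (Theorem \ref{count}).

\noindent (c) The zero crossing trees of the Gaussian and its integer derivatives cannot separate a typical trigonometric polynomial from any sufficiently close one (Theorem \ref{sharp}).

These are uniqueness theorems. They use arbitrarily large orders $p$, and we make no claim about stability under noise. We have not decided whether the level $c=0$ alone determines a typical compactly supported signal on the line, nor whether a symmetric signal on the line is determined by its own level trees.

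\begin{thebibliography}{99}
\bibitem{AK} B. Allen and M. Kon, \emph{The Marr conjecture and uniqueness of wavelet transforms}, arXiv:1401.0542.
\bibitem{B} M. V. Berry, \emph{Universal oscillations of high derivatives}, Proc. R. Soc. A 461 (2005), 1735--1751.
\bibitem{HM} R. Hummel and R. Moniot, \emph{Reconstructions from zero crossings in scale space}, IEEE Trans. Acoust. Speech Signal Process. 37 (1989), 2111--2130.
\bibitem{J} P. Johansen, S. Skelboe, K. Grue and J. D. Andersen, \emph{Representing signals by their toppoints in scale space}, Proc. 8th Int. Conf. Pattern Recognition (1986), 215--217.
\bibitem{KD} J. J. Koenderink and A. J. van Doorn, \emph{Representation of local geometry in the visual system}, Biol. Cybern. 55 (1987), 367--375.
\bibitem{LD1} L. A. Luxemburg and S. B. Damelin, \emph{A multiple parameter linear scale-space for one dimensional signal classification}, arXiv:2305.13350.
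\bibitem{LD2} L. A. Luxemburg and S. B. Damelin, \emph{The geometric approach to the classification of signals via a maximal set of signals}, arXiv:2305.13255.
\bibitem{M} Y. Meyer, \emph{Wavelets: Algorithms and Applications}, SIAM, 1993.
\bibitem{PM} S. Pineda Montoya, E. Gallego Gonz\'alez, J. Porras Barrera and J. H. R\'ua Mu\~noz, \emph{When does persistence determine a diffusing signal? A Morse criterion, twin images, and finite sampling}, arXiv:2612.02075.
\bibitem{S} C. Sturm, \emph{M\'emoire sur une classe d'\'equations \`a diff\'erences partielles}, J. Math. Pures Appl. 1 (1836), 373--444.
\bibitem{W} A. P. Witkin, \emph{Scale-space filtering}, Proc. 8th Int. Joint Conf. Artificial Intelligence (1983), 1019--1022.
\bibitem{YP} A. L. Yuille and T. Poggio, \emph{Fingerprints theorems for zero crossings}, J. Opt. Soc. Amer. A 2 (1985), 683--692.
\end{thebibliography}

\end{document}
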